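# Bounded Regret in Stochastic Linear Contextual Bandits: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a stochastic linear contextual bandit admits bounded expected regret. Wu, Yang and Shen (2020) obtained it from diverse contexts and a minimum reward gap, and later work relaxed the gap to a margin exponent above one. We replace these hypotheses by two weaker ones: no parameter can be confused with the true one under optimal play, and a weighted inverse gap is integrable. One algorithm, LinUCB-g, has bounded regret at every interior parameter satisfying both. Conversely, for every context distribution and Gaussian noise, every consistent algorithm has unbounded regret at almost every other parameter. When only integrability fails, we find the optimal growth of the regret, including its leading constant. It can be as slow as $\log\log T$.

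## 1 Introduction

A learner facing varied contexts gathers information even while it exploits. Wu, Yang and Shen (2020) showed that this can keep the regret bounded for all time. Their theorem requires that each arm's features span the space over the contexts where that arm is optimal. It also requires that the best arm always wins by a fixed amount.

Both hypotheses have since been relaxed. The strongest result we know in this direction assumes that the optimal features span the space and that $\mathbb P(\mathrm{gap}\le s)=O(s^\alpha)$ for some $\alpha>1$ (Lee, Hwang and Oh, 2025). These conditions are only sufficient. This paper finds the exact boundary for an arbitrary context distribution. There are three contributions.

First, we give a criterion that is sufficient for bounded regret, and necessary at almost every parameter (Theorem 2). The parameter must be *unconfusable*, which is weaker than diversity, and
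$$H=\mathbb E\sum_a\frac{|x^*(c)-x(a,c)|^2}{\Delta_a(c)}$$
must be finite. Here $x^*(c)$ is the optimal feature and $\Delta_a(c)$ is the gap of arm $a$.

Second, at almost every unconfusable parameter with $H=\infty$, we prove upper and lower bounds with the same leading constant (Theorems 3 and 4). No density or margin condition is assumed.

Third, a single anytime algorithm attains all these upper bounds, together with $\tilde O(d\sqrt T)$ worst-case regret, without knowing the context distribution. A new algorithm is needed: LinUCB-d of Wu et al. can have unbounded regret when the criterion holds (Proposition 2).

## 2 Problem Formulation

In round $t$ the learner sees a context $c_t$ and pulls an arm $a_t\in[K]$. It receives $y_t=\langle\theta,x_t\rangle+\eta_t$, where $x_t=x(a_t,c_t)\in\mathbb R^d$. The feature map is known and measurable, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.**

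1. **Bounded parameters.** $\theta$ lies in a known compact convex set $\Theta$ with nonempty interior. There are $S,b\ge1$ with $|x(a,c)|\le1$, $|\theta'|\le S$ and $|\langle\theta',x(a,c)\rangle|\le b$ for all $\theta'\in\Theta$.
2. **Subgaussian noise.** Given the past, $c_t$ and $a_t$, the noise $\eta_t$ is centered and 1-subgaussian.
3. **Stochastic contexts.** $c_t$ has law $\nu$ and is independent of the past.

*Gaussian noise* means that the $\eta_t$ are independent $N(0,1)$ variables. The model of Wu et al. has one $d_0$-dimensional parameter per arm. It is the case where $d=Kd_0$, the arms use disjoint blocks of coordinates, and $\Theta$ is a product of balls.

Let $x^*(c)$ be the feature of the optimal arm, with ties broken by index. Put
$$z_a=x^*(c)-x(a,c),\qquad \Delta_a=\langle\theta,z_a\rangle,\qquad \mathrm{gap}(c)=\min\{\Delta_a:z_a\ne0\},$$
where $\min\emptyset=\infty$. The regret of round $t$ is $r_t=\Delta_{a_t}(c_t)$, and $R_T(\theta)=\mathbb E\sum_{t\le T}r_t$. An algorithm is *consistent* if $R_T(\theta)=o(T)$ for all $\theta\in\Theta$. "Almost every $\theta$" refers to Lebesgue measure.

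Let $\Sigma=\mathbb E[x^*x^{*\top}]$, let $W$ be its range, and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $W$ and $W^\perp$. All of these depend on $\theta$, and $x^*\in W$ almost surely. Call $\theta$ *diverse* if $W=\mathbb R^d$.

**Definition 1.** The parameter $\theta$ is *unconfusable* if $x^*(c)$ remains almost surely optimal under every $\theta'\in\Theta$ with $\Pi(\theta'-\theta)=0$. Otherwise it is *confusable*.

Diverse parameters are unconfusable, but not conversely. For example, take $\Theta=[-1,1]^2$, two fixed arms $(1,0)$ and $(0,1/4)$, and $\theta_1>1/4$.

With sums taken over the arms with $z_a\neq0$, define
$$H_T=\mathbb E\sum_a\min\Big\{\frac{|z_a|^2}{\Delta_a},\ |z_a|\sqrt T\Big\},\qquad H=\lim_{T\to\infty}H_T.$$
Finally, let $J(\theta')=\mathbb E\max_a\langle\theta',x(a,c)\rangle$ and
$$G_T=\sum_{t=1}^T\Big[\mathbb E J\big(\theta+\xi/\sqrt t\big)-J(\theta)\Big],\qquad \xi\sim N(0,\Sigma^+),$$
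where $\Sigma^+$ is the pseudo-inverse.

## 3 Algorithm

Define
$$V_t=I+\sum_{i<t}x_ix_i^\top,\qquad \bar\theta_t=V_t^{-1}\sum_{i<t}y_ix_i,\qquad \beta_t=S+\sqrt{(d+12)\log(1+t)}.$$
Let $\mathcal E_t=\{\theta':\|\theta'-\bar\theta_t\|_{V_t}\le\beta_t\}$ and $\mathcal C_t=\mathcal E_t\cap\Theta$. The *depth* of a point is its distance to $\mathbb R^d\setminus\Theta$. An arm is *greedy for* $\theta'$ if it maximizes $\langle\theta',x(a,c_t)\rangle$.

**Algorithm 1 (LinUCB-g).** In round $t$, pull arm 1 if $\mathcal C_t$ is empty. Otherwise:

1. Let $\theta_t^\circ$ be a point of $\mathcal C_t$ of greatest depth.
2. Let $\hat\theta_t$ minimize $\|\theta'-\bar\theta_t\|_{V_t}^2+t^{1/4}|\theta'-\theta_t^\circ|^2$ over $\mathbb R^d$. Propose an arm $\hat a_t$ that is greedy for $\hat\theta_t$.
3. Accept and pull $\hat a_t$ if
$$\max_{\theta'\in\mathcal C_t}\max_a\,\langle\theta',x(a,c_t)-x(\hat a_t,c_t)\rangle\le\varepsilon_t:=\beta_t^2/\sqrt t.$$
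4. Otherwise pull an arm maximizing $\max_{\theta'\in\mathcal C_t}\langle\theta',x(a,c_t)\rangle$.

Each round solves $O(K)$ convex programs. The following guarantee is proved in Appendix A.

**Proposition 1.** For all $\nu$, $\theta\in\Theta$ and $T$, LinUCB-g satisfies $R_T\le5\beta_T^2\sqrt T+2b$. In particular, it is consistent.

**Remark.** The tolerance $\varepsilon_t$ exceeds the usual width $\beta_t/\sqrt t$ by a slowly growing factor. On favorable instances the greedy proposal is therefore eventually accepted, which removes the bias of optimism near ties. Steps 1 and 2 keep the estimate away from the boundary of $\Theta$ in directions that optimal play never measures.

## 4 Analysis: Diverse Contexts

We start with diverse parameters, where the bound is explicit. Choose any $\gamma,\lambda\in(0,1]$ such that
$$\mathbb E\big[x^*x^{*\top}\mathbf 1\{\mathrm{gap}\ge\gamma\}\big]\succeq\lambda\Pi.\tag{1}$$
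Such a pair exists whenever $\mathrm{gap}>0$ almost surely. Let $\tau$ be the least integer such that $\lambda\gamma^2t\ge108\beta_t^4$ for all $t\ge\tau$. Then $\beta_\tau^2=O\big(S^2+d\log\frac{2Sd}{\gamma\lambda}\big)$.

**Theorem 1.** Let $\theta\in\Theta$ be diverse and satisfy (1). For an absolute constant $C$ and all $T$, LinUCB-g satisfies
$$R_T\le C\Big(\frac{\beta_\tau^4}{\gamma\sqrt\lambda}+\frac{H_T}{\lambda^2}+b\Big).$$
If $\mathrm{gap}\ge\gamma$ almost surely, then also $R_T\le10\beta_\tau^4/\gamma+Cb$.

Under a margin exponent $\alpha$, the first bound is $O(T^{(1-\alpha)/2})$ for $\alpha<1$, $O(\log T)$ for $\alpha=1$, and $O(1)$ for $\alpha>1$.

The second bound covers the setting of Wu et al. With unit-norm features, their Theorem 2 gives, up to logarithms,
$$\frac{d}{p^2}+\frac{d_0(d_0/\lambda_0+d)}{\Delta^2p}.$$
Here $\Delta$ is the minimum gap, $p\le1/d$ is the least probability of a meta-context, and $\lambda_0$ is their diversity parameter. Their construction gives (1) with $\gamma=\min(\Delta,1)$ and $\lambda=p\lambda_0/4$. For fixed per-arm norm bounds we obtain $O\big(\frac{d^2}{\Delta}\log^2\frac{2d}{\gamma p\lambda_0}\big)$. This order under a minimum gap is already known (Papini et al., 2021). The new part of Theorem 1 is the first bound.

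### 4.1 Sketch of the Proof of Theorem 1

The full proof is in Appendix B. It has three steps.

1. Few rounds have regret at least $\gamma$, so (1) makes $V_t$ grow linearly after time $\tau$.
2. The proposal is then accepted once $\beta_t\ge14/\sqrt\lambda$. Its estimation error is $O(1/(\lambda\sqrt t))$ in $L^4$, with no logarithm.
3. An error of size $t^{-1/2}$ can select arm $a$ only while $t\le|z_a|^2/\Delta_a^2$. Each such round costs $\Delta_a$, which produces $H$.

## 5 Analysis: General Context Arrivals

We now drop diversity and state the main result.

**Theorem 2.** Fix any $\nu$, and let $\mathcal B$ be the set of unconfusable $\theta\in\operatorname{int}\Theta$ with $H<\infty$.

- (a) LinUCB-g has $\sup_TR_T(\theta)<\infty$ at every $\theta\in\mathcal B$.
- (b) Under Gaussian noise, every consistent algorithm, even one that knows $\nu$, has $R_T(\theta)\to\infty$ at almost every $\theta\in\Theta\setminus\mathcal B$.

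This follows from two sharper statements. Both use the fact that $1+G_T\asymp1+H_T$ at interior unconfusable parameters (Lemma 4).

**Theorem 3.** LinUCB-g has bounded regret at every point of $\mathcal B$. Under Gaussian noise, at almost every unconfusable $\theta$ with $H=\infty$, it satisfies
$$\limsup_{T\to\infty}R_T/G_T\le1.$$

**Theorem 4.** Fix any $\nu$ and any algorithm, and let the noise be Gaussian.

- (a) If the algorithm is consistent, then $R_T\to\infty$ at almost every confusable $\theta$.
- (b) At almost every unconfusable $\theta$ with $H=\infty$,
$$\limsup_{T\to\infty}R_T/G_T\ge1.$$

The proofs are in Appendices C and D. The main difficulty is that $G_T$ may diverge very slowly, so even errors of size $o(1/t)$ per round are too large. We measure all errors against a local modulus of $J$ whose sum over rounds is $O(H_T)$.

For Theorem 4(b), suppose an algorithm beats $G_T$ on a set $F$ of positive measure. We reduce each round to a Gaussian location problem. We then prove a Bayes bound for Gaussian priors that put nearly all their mass on $F$. Finally, a stopped auxiliary martingale supplies such priors at all scales at once.

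**Remark.** The null set cannot be removed. Fix a diverse $\theta_0$ with $\mathrm{gap}>0$ almost surely, and replace $\hat\theta_t$ by $\theta_0$ whenever $\theta_0\in\mathcal C_t$. Proposition 1 and the design and acceptance arguments of Appendix B are unaffected. The modified algorithm has bounded regret at $\theta_0$ even if $H=\infty$ there.

## 6 An Example

All the regimes already occur in the model of Wu et al. with two scalar arms. Let $\Theta=[-1,1]^2$, $x(1,c)=(1,0)$ and $x(2,c)=(0,c)$. Let $\nu_k$ be uniform on $\{j2^{-k}:1\le j\le2^k\}$, and let $\nu\propto\sum_{k\ge1}k^{-q}\nu_k$ with $q>1$.

**Proposition 2.** Almost every $\theta$ with $0<\theta_1<\theta_2<1$ is diverse, has no minimum gap, and satisfies no margin condition with exponent above one. Moreover,
$$H_T\asymp\begin{cases}1,&q>2,\\ \log\log T,&q=2,\\ (\log T)^{2-q},&1<q<2.\end{cases}$$
For $2<q\le3$, LinUCB-g has bounded regret at almost every such $\theta$, while LinUCB-d has unbounded regret.

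The proof is in Appendix E.

## 7 Related Work

Hao, Lattimore and Szepesvári (2020) and Wu et al. (2020) proved bounded regret under diversity and a minimum gap. Papini et al. (2021) sharpened the constant. They also showed that diversity is necessary for LinUCB with finitely many contexts, and obtained polylogarithmic regret for margin exponents above two. Tirinzoni et al. (2022) weakened the spanning condition and used a test to decide when to act greedily. Lemma 1 below follows the design-growth argument of this line of work.

Goldenshluger and Zeevi (2009) identified the three margin regimes in a one-armed model, using separate policies for large and small exponents. Bastani, Bayati and Khosravi (2021) analyzed greedy play under the stronger covariate diversity condition, and proposed a greedy-first rule with an exploratory fallback. Lee, Hwang and Oh (2025) proved constant regret with high probability for $\alpha>1$, using forced sampling tuned to the instance. Proposition 2 shows that $\mathcal B$ can contain sets of positive measure where none of these bounded-regret results applies.

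Confusing parameters are a classical obstruction (Graves and Lai, 1997). Their link with bounded regret appears in Wang, Kulkarni and Poor (2005) and Lattimore and Munos (2014). Tirinzoni, Pirotta and Lazaric (2023) give the corresponding lower bounds for finitely many contexts. Theorem 4(a) adapts that change of measure to gaps that may be arbitrarily small.

Lower bounds valid outside a null set go back to Le Cam (1953) and Rissanen (1984). Representing a policy by its mean feature, as in Appendix D, follows Hanna, Yang and Fragouli (2023).

## 8 Conclusions

Up to null sets, $\mathcal B$ is the largest set on which a consistent algorithm can have bounded regret. At the remaining unconfusable parameters, $G_T$ is the optimal regret in the limit-superior sense. We do not claim that the constants of Theorem 1 are minimax optimal, and we do not determine the rate at confusable parameters.

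# Supplementary Material

## A Proof of Proposition 1

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). With probability at least $1-\delta$,
$$\|\bar\theta_t-\theta\|_{V_t}\le S+\sqrt{2\log(1/\delta)+\log\det V_t}.$$
Also, $\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2\log\det V_{T+1}$ always. Hence
$$\mathbb P(\theta\notin\mathcal C_t)\le(1+t)^{-6},\qquad \sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2\beta_T^2.\tag{2}$$

If $\theta\in\mathcal C_t$, the test and optimism give, respectively,
$$r_t\le\varepsilon_t\ \text{ after acceptance},\qquad r_t\le2\beta_t\|x_t\|_{V_t^{-1}}\ \text{ after rejection}.\tag{3}$$
By (2) and Cauchy–Schwarz, these rounds cost at most $(2+2\sqrt2)\beta_T^2\sqrt T$. The other rounds cost at most $2b$ in expectation. ∎

We record two properties of $\hat\theta_t$. Comparing the objective of step 2 with its value at $\theta_t^\circ$ gives
$$\hat\theta_t\in\mathcal E_t,\qquad|\hat\theta_t-\theta_t^\circ|\le\beta_tt^{-1/8}.\tag{4}$$
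So whenever $\mathcal C_t\neq\emptyset$, the pulled arm is greedy for some point of $\mathcal E_t$.

With $e_t=\hat\theta_t-\theta$ and $M_t=\sum_{i<t}\eta_ix_i$, the first-order condition is
$$(V_t+t^{1/4}I)e_t=M_t-\theta+t^{1/4}(\theta_t^\circ-\theta).\tag{5}$$
Burkholder's inequality in Hilbert space gives $\mathbb E|M_t|^4\le Ct^2$ with $C$ absolute.

## B Proof of Theorem 1

### B.1 A modulus for near ties

Define
$$w(s,c)=\sum_a\min\{s|z_a|,\ s^3|z_a|^3/\Delta_a^2\},\qquad w(s)=\mathbb E\,w(s,c).$$
We write $w_\theta$ when the parameter varies. The function $w$ is nondecreasing, and for $k\ge1$,
$$w(ks)\le k^3w(s),\qquad \sum_{t\le T}w(k/\sqrt t)\le4k^2H_T.\tag{6}$$
For the second bound, compare the sum with the integral over $(0,T]$. Arm $a$ contributes at most $\min\{2k|z_a|\sqrt T,\,4k^2|z_a|^2/\Delta_a\}$ to that integral.

Directly from the definition,
$$\Delta_a\le s|z_a|\quad\Longrightarrow\quad\Delta_a\le s|z_a|\le w(s,c).\tag{7}$$
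An arm that is greedy for $\theta+e$ satisfies the premise with $s=|e|$.

### B.2 Growth of the design

**Lemma 1.** Assume (1), with $W$ arbitrary. For $t\ge\tau$ there is an event $E_t$, determined before $c_t$ is drawn, with $\mathbb P(E_t^c)\le Ct^{-5}$. On $E_t$ we have $\theta\in\mathcal C_t$, $V_t\succeq(\lambda t/12)\Pi$, and
$$|\Pi(\theta'-\theta'')|\le s_t:=7\beta_t/\sqrt{\lambda t}\qquad\text{for all }\theta',\theta''\in\mathcal E_t.$$

*Proof.* Let $E_t$ be the event that $\theta\in\mathcal C_i$ for $t/2\le i\le t$ and
$$\sum_{t/2\le i<t}x^*(c_i)x^*(c_i)^\top\mathbf 1\{\mathrm{gap}(c_i)\ge\gamma\}\succeq(\lambda t/6)\Pi.$$
We use the matrix Chernoff bound (Tropp, 2012): if independent matrices between $0$ and $I$ have a sum with mean $\succeq\mu I$, the sum is $\succeq\mu I/2$ except with probability $de^{-\mu/8}$. Apply it on $W$ with $\mu=\lambda t/3$. Together with (2) and $\lambda t\ge108\beta_t^4$, it gives $\mathbb P(E_t^c)\le Ct^{-5}$.

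On $E_t$, count the rounds in $[t/2,t)$ with $r_i\ge\gamma$. By (2) and (3), at most $\beta_t^4/\gamma^2$ of them are accepted and at most $8\beta_t^4/\gamma^2$ are rejected. The total is at most $\lambda t/12$.

In every other round with $\mathrm{gap}(c_i)\ge\gamma$, we have $x_i=x^*(c_i)$. Each discarded term is $\preceq\Pi$, so $V_t\succeq(\lambda t/12)\Pi$. The last claim follows from $\|\theta'-\theta''\|_{V_t}\le2\beta_t$. ∎

### B.3 Putting the pieces together

Now $\Pi=I$. Minimality of $\tau$ gives $\tau\le109\beta_\tau^4/(\lambda\gamma^2)$. By Proposition 1, the first $\tau$ rounds cost at most $C\beta_\tau^4/(\gamma\sqrt\lambda)+2b$. The events $E_t^c$ cost at most $Cb$ in total.

Let $t>\tau$ and work on $E_t$. There are two cases.

- If $\beta_t<14/\sqrt\lambda$, the pulled arm is greedy for a point within $s_t\le98/(\lambda\sqrt t)$ of $\theta$.
- Otherwise the test statistic is at most $2\max_{\theta'\in\mathcal C_t}|\theta'-\hat\theta_t|\le2s_t\le\varepsilon_t$, so the proposal is accepted. By (5) and $t\ge S^4$,
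$$|e_t|\le\frac{12}{\lambda\sqrt t}\Big(\frac{|M_t|}{\sqrt t}+3\Big).$$

In both cases, (6), (7) and the independence of $c_t$ give $\mathbb E[r_t\mathbf 1_{E_t}]\le Cw(1/(\lambda\sqrt t))$. Summing with (6) proves the first bound.

Now let $\mathrm{gap}\ge\gamma$ almost surely. For $t>\tau$, on $E_t$, we have $r_t\le2s_t<\gamma$, so $r_t=0$.

It remains to treat rounds $t\le\tau$ with $\theta\in\mathcal C_t$. Accepted rounds with $r_t>0$ have $t\le\beta_\tau^4/\gamma^2$, so they cost at most $2\beta_\tau^4/\gamma$. Rejected rounds cost at most $\sum r_t^2/\gamma\le8\beta_\tau^4/\gamma$. ∎

## C Proof of Theorem 3

Constants in this appendix may depend on the instance, but not on $t$ or $T$.

### C.1 Convexity and typical parameters

Put
$$D(u)=J(\theta+u)-\langle\theta+u,\mathbb Ex^*\rangle=\mathbb E\max_a\big(-\langle u,z_a\rangle-\Delta_a\big).$$
This function is convex. By (7), $0\le D(u)\le\min\{2|u|,w(|u|)\}$.

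A convex function with values in $[0,B]$ on a ball of radius $2R$ is $(B/R)$-Lipschitz on the concentric ball of radius $R$. Hence a convex $f$ with $0\le f(u)\le n(1+|u|)^3$ satisfies
$$|f(u)-f(u')|\le Cn|u-u'|(1+|u|+|u'|)^2,\tag{8}$$
with $C$ absolute.

Call $\theta$ *regular* if $\sup_{s>0}w(s)/s^2<\infty$. Since $w(s)\le Hs^2$, finite $H$ implies regularity. At a regular point $\mathrm{gap}>0$ almost surely, because ties of positive probability would force $w(s)\ge cs$.

The expected number of rounds up to $T$ with $x_t\ne x^*(c_t)$ is at most $T\,\mathbb P(\mathrm{gap}<\gamma)+R_T/\gamma$, for any $\gamma>0$. So for any algorithm,
$$\theta\text{ regular and }R_T=o(T)\quad\Longrightarrow\quad V_t/t\to\Sigma\text{ in probability}.\tag{9}$$

**Lemma 2.** Almost every $\theta$ is regular. On the regular points, $W(\theta)$ takes only countably many values.

*Proof.* The function $J$ is convex and Lipschitz, and $\mathbb Ex^*$ is a subgradient at $\theta$. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. So at almost every $\theta$ we have $D(u)\le C|u|^2$ for all $u$.

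If $\Delta_a\le s|z_a|$, one of the $2d$ signed coordinate vectors $u$ of length $2s\sqrt d$ has $-\langle u,z_a\rangle-\Delta_a\ge s|z_a|$. Therefore $\mathbb E[|z_a|\mathbf 1\{\Delta_a\le s|z_a|\}]\le Cs$. Splitting $\Delta_a/(s|z_a|)$ into dyadic ranges gives
$$w(s)\le Cs\sum_{j\ge0}4^{-j}2^js\le Cs^2.$$

Next let $\theta$ be regular. The optimal features of $\theta$ and $\theta'$ agree when $\mathrm{gap}>2|\theta'-\theta|$. Hence
$$\Sigma(\theta')\succeq\mathbb E\big[x^*x^{*\top}\mathbf 1\{\mathrm{gap}>2|\theta'-\theta|\}\big],$$
and $W(\theta')\supseteq W(\theta)$ for $\theta'$ near $\theta$. Thus $W$ is locally constant on the regular points where it has a given dimension. Taking a countable subcover finishes the proof. ∎

Note that $\theta$ is unconfusable exactly when $J$ is constant on $(\theta+W^\perp)\cap\Theta$. For fixed $W$ this is a Borel condition.

**Lemma 3.** Let $\theta$ be unconfusable with depth $\kappa>0$. There is $L\ge1$ such that almost surely, for all $a$ and all $\theta+e\in\Theta$:

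1. $|\Pi^\perp z_a|\le\Delta_a/\kappa$.
2. $\langle\theta+e,z_a\rangle\ge-L|\Pi e||z_a|$.
3. If $\theta+e$ has depth at least $\kappa/8$, every arm greedy for it has $\Delta_a\le L^2|\Pi e||z_a|$. For such $e$, $D(e)\le w(L^2|\Pi e|)$.

*Proof.* Using a countable dense set, almost surely $\langle\theta',z_a\rangle\ge0$ for all $\theta'\in(\theta+W^\perp)\cap\Theta$. Taking $\theta'=\theta-\kappa\Pi^\perp z_a/|\Pi^\perp z_a|$ gives part 1.

For part 2, we may assume $s=|\Pi e|>0$. The convex combination
$$\frac{\kappa(\theta+e)+s(\theta-\kappa\Pi e/s)}{\kappa+s}$$
lies in $(\theta+W^\perp)\cap\Theta$. Hence
$$\langle\theta+e,z_a\rangle\ge\langle\Pi e,z_a\rangle-s\Delta_a/\kappa\ge-(1+S/\kappa)s|z_a|.$$

For part 3, put $\rho=\kappa/(16S)$ and apply part 2 to $(1+\rho)e$. After enlarging $L$, this gives $\langle\theta+e,z_a\rangle\ge\Delta_a/L-Ls|z_a|$. The left side is nonpositive for a greedy arm. Both claims follow, using (7) for the second. ∎

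For $\Gamma\succeq0$ and $Z\sim N(0,I)$, let $G_T^\Gamma=\sum_{t\le T}\mathbb ED(\Gamma^{1/2}Z/\sqrt t)$. Then $G_T=G_T^{\Sigma^+}$.

**Lemma 4.** The sum $G_T^\Gamma$ is nondecreasing in $\Gamma$, and $G_T^{k^2\Gamma}\le k^2G_T^\Gamma+C(k,\Gamma)$ for $k\ge1$. At an interior unconfusable $\theta$, $1+G_T\asymp1+H_T$.

*Proof.* Monotonicity is Jensen's inequality. The function $g(s)=\mathbb ED(s\Gamma^{1/2}Z)$ is nondecreasing and at most $2s\sqrt{\operatorname{tr}\Gamma}$. So
$$\sum_{t\le T}g(k/\sqrt t)\le k^2\int_0^Tg(t^{-1/2})\,dt\le k^2G_T^\Gamma+C(k,\Gamma).$$

Now take $\Gamma=\Sigma^+$. The bound $G_T\le CH_T$ follows from (6).

Conversely, let $s\le\kappa/2$ and $\Delta_a\le s|z_a|$. Lemma 3(1) and $\Sigma\preceq I$ give $\operatorname{Var}\langle\xi,z_a\rangle\ge|\Pi z_a|^2\ge|z_a|^2/4$. Bounding the maximum in $D$ below by the average of the positive parts, we get
$$g(s)\ge cs\,\mathbb E\sum_a|z_a|\mathbf 1\{\Delta_a\le s|z_a|\}.$$
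With $s=t^{-1/2}$, the right side integrates over $t\in(0,T]$ to $2cH_T$. The range $t<4/\kappa^2$ contributes only a constant. ∎

### C.2 Bounded regret

Let $\theta$ be regular and unconfusable, with depth $\kappa>0$. Fix a pair satisfying (1). Work on $E_t$, with $t$ above a suitable deterministic threshold.

Since $\theta\in\mathcal C_t$, the point $\theta_t^\circ$ has depth at least $\kappa$. By (4), $\hat\theta_t$ has depth at least $\kappa/2$. Lemma 3(3) gives $\Delta_{\hat a_t}\le2L^2s_t$. For $\theta'\in\mathcal C_t$, Lemma 3(1) and (2) then give
$$\langle\theta',z_{\hat a_t}-z_a\rangle\le\Delta_{\hat a_t}+2s_t+2S\Delta_{\hat a_t}/\kappa+2Ls_t\le Cs_t.$$
As $\varepsilon_t/s_t\to\infty$, the proposal is accepted. Therefore
$$r_t\le w(L^2|\Pi e_t|,c_t).\tag{10}$$

In particular, $r_t\le\min\{2b,w(L^2s_t,c_t)\}+2b\mathbf 1_{E_t^c}$ for large $t$. The first terms are independent, bounded and nonnegative, with means $O(t^{-1}\log t)$ by regularity. The second terms have summable $L^4$ norms. Hence
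$$\Big\|\sum_{i<t}r_i\Big\|_{L^4}=O(\log^2t).$$

Since $\Pi^\perp x^*=0$, Lemma 3(1) gives $\|\Pi V_t\Pi^\perp\|\le\sum_{i<t}r_i/\kappa$. Also $|e_t|\le2S$ on $E_t$. Set $u_t=\sqrt t\,\Pi e_t\mathbf 1_{E_t}$ and apply $\Pi$ to (5). On $E_t$,
$$\frac{\Pi(V_t+t^{1/4}I)\Pi}{t}\,u_t=\frac{\Pi M_t}{\sqrt t}+\zeta_t,\qquad\|\zeta_t\mathbf 1_{E_t}\|_{L^4}\to0.\tag{11}$$
The matrix on the left is $\succeq(\lambda/12)\Pi$, so $u_t$ is bounded in $L^4$.

By (6) and (10), $\mathbb Er_t\le Cw(t^{-1/2})+Ct^{-5}$. Thus $R_T=O(1+H_T)$, which proves the claim for $\mathcal B$.

### C.3 The leading constant

Let the noise be Gaussian and $H=\infty$. By (9) and the martingale central limit theorem, $M_t/\sqrt t\Rightarrow N(0,\Sigma)$. Then (11) gives $u_t\Rightarrow\xi$. Because $u_t$ is bounded in $L^4$, it can be coupled with $\xi$ so that $u_t\to\xi$ in $L^3$. By (6), (8) and Hölder's inequality, for each fixed $k\ge1$,
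$$\mathbb E[\mathbf 1_{E_t}D(k\Pi e_t)]=\mathbb ED(k\xi/\sqrt t)+o\big(w(t^{-1/2})\big).\tag{12}$$

We next remove the projection. Let $B_W$ be the set of regular interior unconfusable points whose subspace is $W$. By Lemma 2, Fubini's theorem and the Lebesgue density theorem, we may assume that $0$ is a density point, within $W$, of
$$U=\{u\in W:\theta+u\in B_W\}.$$
We claim that, uniformly over $e$ for which $\theta+e$ has depth at least $\kappa/4$,
$$|D(e)-D(\Pi e)|=o\big(w(|\Pi e|)\big)\qquad\text{as }|\Pi e|\to0.\tag{13}$$

If $\Pi e=0$, both terms vanish. Otherwise put $s=|\Pi e|$ and choose $u\in U$ with $|u-\Pi e|=o(s)$. Consider the convex functions $D(\cdot)$ and $D(\Pi^\perp e+\cdot)$ on $W$. They agree at $u$, because $\theta+u$ is unconfusable.

For small $s$, Lemma 3(3) places both functions in $[0,Cw(s)]$ on the ball of radius $4s$. Both are therefore $Cw(s)/s$-Lipschitz on the ball of radius $2s$. This proves (13).

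For $1\le k\le1+\kappa/(8S)$, the point $\theta+ke_t$ has depth at least $\kappa/4$ on $E_t$, and $|\Pi e_t|\le s_t\to0$. So (12) also holds with $ke_t$ in place of $k\Pi e_t$.

Finally let $k>1$. Bound the maximum in $D(ke)$ below by its term for the arm $\hat a$ that is greedy for $\theta+e$. This gives
$$D(ke)\ge kD(e)+(k-1)\,\mathbb E_c\Delta_{\hat a}.$$
Take $e=e_t$ and sum over $t$. By (6) and Lemma 4,
$$R_T\le\frac{k^2G_T-kG_T}{k-1}+o(H_T)+O(1)=kG_T+o(G_T).$$
Let $k\downarrow1$. ∎

## D Proof of Theorem 4

### D.1 Confusable parameters

Fix a proper subspace $W$, and let $B'_W$ be the set of regular points whose subspace is $W$. By Lemma 2 and the density theorem, it suffices to treat $\theta\in B'_W$ for which $0$ is a density point of $\{v\in W^\perp:\theta+v\in B'_W\}$.

For each $v$ in that set, the optimal feature $x'$ of $\theta+v$ lies in $W$. So almost surely
$$\langle\theta+v,x(a,c)\rangle\le\langle\theta+v,x'\rangle=\langle\theta,x'\rangle\le\langle\theta,x^*\rangle.$$
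That is, $\langle v,x(a,c)\rangle\le\Delta_a$. Finitely many such $v$ have a convex hull containing a neighborhood of $0$ in $W^\perp$. Hence $|\Pi^\perp x(a,c)|\le C\Delta_a$ almost surely.

Let $\theta'$ witness confusability. The divergence between the laws of the first $T$ rounds under $\theta$ and $\theta'$ is
$$\tfrac12\mathbb E_\theta\sum_{t\le T}\langle\theta'-\theta,x_t\rangle^2\le CR_T(\theta).$$

There are $p,\gamma>0$ and a set of contexts of probability $p$ on which $\mathrm{gap}\ge\gamma$ under $\theta$, while $x^*$ loses at least $\gamma$ under $\theta'$. The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Apply it to $A=\{x_t\ne x^*(c_t)\}$, conditionally on $c_t$, and sum over $t$:
$$R_T(\theta)+R_T(\theta')\ge\tfrac12p\gamma Te^{-CR_T(\theta)}.$$
The left side is $o(T)$, so $R_T(\theta)\to\infty$. This proves (a).

### D.2 A uniform exceptional set

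Suppose (b) fails. By Lemmas 2 and 4, there are $\delta\in(0,1)$, $A<\infty$ and a set $F$ of positive measure with the following properties. Each $\theta\in F$ is regular, has $H=\infty$ and $\Sigma\succeq\Pi/A$, and satisfies for all $T$
$$R_T\le(1-\delta)G_T+A,\qquad H_T\le A(1+G_T).$$

Put $\epsilon=\delta/(6A)$. Shrink $F$ so that $\|\Sigma(\theta)-\Sigma_0\|\le\epsilon$ for a fixed $\Sigma_0\succeq0$, and set $\Gamma=(\Sigma_0+2\epsilon I)^{-1}$. On $F$ we have
$$\Sigma+\epsilon I\preceq\Gamma^{-1}\preceq\Sigma+3\epsilon I,$$
and hence $\Sigma^+\preceq(1+\delta/2)\Gamma$. Lemma 4 gives, uniformly on $F$,
$$R_T\le(1-\delta/2)G_T^\Gamma+C,\qquad H_T\le C(1+G_T^\Gamma).\tag{14}$$

From here on, $C$ depends only on $d,\delta,A$ and $\Gamma$. Write
$$g_t(\theta)=\mathbb EJ(\theta+\Gamma^{1/2}Z/\sqrt t)-J(\theta)\ge0,$$
so that $G_T^\Gamma=\sum_{t\le T}g_t$.

### D.3 Reduction to a Gaussian location problem

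Let $\mathcal M=\{m:\langle\theta',m\rangle\le J(\theta')\text{ for all }\theta'\in\mathbb R^d\}$. This compact convex set contains the mean feature of every policy.

**Lemma 5.** After shrinking $F$ to a subset of positive measure, there are maps $m_t:\mathbb R^d\to\mathcal M$ with the following property. For $X\sim N(\theta,\Gamma/t)$, uniformly on $F$,
$$q_t(\theta):=J(\theta)-\mathbb E\langle\theta,m_t(X)\rangle\le\mathbb E_\theta r_t+o(1)\,w_\theta(t^{-1/2}).$$

*Proof.* Put $\Lambda=t\Gamma^{-1}$. Run the algorithm for $t-1$ rounds, but abort before any pull that would violate $\sum x_ix_i^\top\preceq\Lambda$. Let $B=\sum x_ix_i^\top$ at the end. Draw $Y'\sim N((\Lambda-B)\theta,\Lambda-B)$ and set $Y=\sum y_ix_i+Y'$.

For every $\theta\in\mathbb R^d$, the likelihood ratio of the whole transcript against $\theta=0$ is
$$\exp\big(\langle\theta,Y\rangle-\tfrac12\theta^\top\Lambda\theta\big).$$
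So $Y$ is sufficient. The ratio has mean one for every $\theta$, so $Y\sim N(0,\Lambda)$ under $\theta=0$. Hence $X=\Lambda^{-1}Y\sim N(\theta,\Gamma/t)$ under $\theta$.

If there was no abort, let $\hat m$ be the conditional mean, given the past, of the feature that the algorithm would pull in round $t$. Otherwise let $\hat m$ be the mean feature of the policy that is greedy for $X$. Set $m_t(X)=\mathbb E[\hat m\mid X]$, which does not depend on $\theta$ by sufficiency. By (6), (7) and Cauchy–Schwarz,
$$q_t(\theta)\le\mathbb E_\theta r_t+C\,\mathbb P_\theta(\text{abort})^{1/2}\,w_\theta(t^{-1/2}).$$

On $F$ we have $R_T=O(\sqrt T)$ and $\Sigma+\epsilon I\preceq\Gamma^{-1}$. By (9), the abort probability tends to zero. Egorov's theorem makes the convergence uniform on a subset of positive measure. ∎

### D.4 A Bayes bound restricted to $F$

**Lemma 6.** Let $0<h\le1/2$ and $v=1/(ht)$. Let $\mu=N(y,v\Gamma)$ satisfy $\mu(F^c)\le h^8$. Then
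$$\int_Fq_t\,d\mu\ge\int_Fg_t\,d\mu-Ch^2n,\qquad\text{where } n=\int_Fw_\theta(\sqrt v)\,d\mu(\theta).$$

*Proof.* The part of $F$ within distance $C\sqrt v$ of $y$ has mass at least $1/2$. It therefore contains a point $\theta_1$ with $w_{\theta_1}(\sqrt v)\le2n$. With $D_{\theta_1}$ denoting $D$ at $\theta_1$, put
$$f(u)=D_{\theta_1}(y+\sqrt v\,u-\theta_1).$$
This function is convex and differs from $J(y+\sqrt v\,u)$ by an affine function. By (6), $0\le f(u)\le Cn(1+|u|)^3$.

Write $\theta=y+\sqrt v\,u$ with $u\sim N(0,\Gamma)$, and let $X\mid\theta\sim N(\theta,\Gamma/t)$. Write $\mathbf 1_F$ for $\mathbf 1\{\theta\in F\}$. Define
$$\bar u=\mathbb E[u\mid X]\sim N\Big(0,\frac{\Gamma}{1+h}\Big),\qquad \tilde u=\frac{\mathbb E[u\mathbf 1_F\mid X]}{\mathbb E[\mathbf 1_F\mid X]}.$$

Since $m_t(X)\in\mathcal M$, we have $\mathbb E[\mathbf 1_F\langle\theta,m_t(X)\rangle]\le\mathbb E[\mathbf 1_FJ(y+\sqrt v\,\tilde u)]$. Affine terms cancel because $\mathbb E[\mathbf 1_F(u-\tilde u)]=0$. Hence
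$$\int_Fq_t\,d\mu\ge\mathbb E\big[\mathbf 1_F\big(f(u)-f(\tilde u)\big)\big].$$

Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{F^c}f(u)]\le Cnh^4$, and also
$$\mathbb E[\mathbf 1_F|\tilde u-\bar u|]=\mathbb E\big|\mathbb E[(u-\bar u)\mathbf 1_{F^c}\mid X]\big|\le Ch^4.$$
By Jensen's inequality, $\mathbb E[\mathbf 1_F(1+|\tilde u|+|\bar u|)^5]\le C$. So (8) and Cauchy–Schwarz yield $\mathbb E[\mathbf 1_F|f(\tilde u)-f(\bar u)|]\le Cnh^2$.

Let $\Phi(x)=\mathbb Ef(\sqrt x\,u)$. Since $f\ge0$, the preceding bounds give
$$\int_Fq_t\,d\mu\ge\Phi(1)-\Phi\Big(\frac1{1+h}\Big)-Cnh^2.$$
On the other hand,
$$\int_Fg_t\,d\mu\le\int g_t\,d\mu=\Phi(1+h)-\Phi(1).$$
Differentiating the Gaussian density shows that $|\Phi'|,|\Phi''|\le Cn$ on $[1/2,2]$. The two increments of $\Phi$ therefore differ by at most $Cnh^2$. ∎

### D.5 Putting the pieces together

Fix a small $h$ and a density point $y_0$ of $F$. Take $t_0$ so large that both of the following hold:

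- the $o(1)$ in Lemma 5 is at most $h$ for $t\ge t_0$;
- the prior $N(y_0,\Gamma/(ht_0))$ gives $F^c$ mass at most $h^8/4$.

Draw $\theta$ from this prior. At each time $t>t_0$, observe $\theta$ plus independent $N(0,\Gamma/h)$ noise. These auxiliary observations are separate from the bandit, and $q_t$, $g_t$, $R_T$, $H_T$ remain deterministic functions of $\theta$.

The posterior $\mu_t$ is Gaussian with covariance $\Gamma/(ht)$, and $\mu_t(F^c)$ is a nonnegative martingale. Let $\sigma$ be the first time it exceeds $h^8$. The maximal inequality gives $\mathbb P(\sigma<\infty)\le1/4$, so
$$\mathbb P(\theta\in F,\ \sigma=\infty)\ge1/2.\tag{15}$$

Apply Lemma 6 to $\mu_t$ on the event $\{t<\sigma\}$. Take expectations and sum over $t_0\le t\le T$. With $N=\min(T,\sigma-1)$, using (6) with $k=h^{-1/2}$ and $G^\Gamma_{t_0}\le C\sqrt{t_0}$, we get
$$\mathbb E\Big[\mathbf 1_F\sum_{t=t_0}^Nq_t\Big]\ge\mathbb E\big[\mathbf 1_F(G_N^\Gamma-ChH_N)\big]-C\sqrt{t_0}.$$

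By Lemma 5 and (6), the left side is at most $\mathbb E[\mathbf 1_F(R_N+4hH_N)]$. Since (14) holds at every horizon, it holds at $N$. Therefore
$$(\delta/2-Ch)\,\mathbb E[\mathbf 1_FG_N^\Gamma]\le C\sqrt{t_0}.$$

The constant $C$ does not depend on $h$, $t_0$ or $T$, so we may choose $h$ with $Ch<\delta/4$. By (14), $G_T^\Gamma\to\infty$ on $F$. By (15) and monotone convergence, the left side tends to infinity with $T$. This contradiction proves (b). ∎

Theorem 2 follows from Theorems 3 and 4 and Lemma 4, because $R_T$ is nondecreasing and $\partial\Theta$ is a null set.

## E Proof of Proposition 2

Put $\rho=\theta_1/\theta_2$ and assume it is irrational. Then $\mathrm{gap}(c)=\theta_2|c-\rho|$, and the suboptimal arm has $1\le|z_a|\le\sqrt2$. The matrix $\Sigma$ is diagonal, with positive entries $\Sigma_{11}=\nu(c<\rho)$ and $\Sigma_{22}=\mathbb E[c^2\mathbf 1\{c>\rho\}]$. So $\theta$ is diverse.

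An interval $I\subset(0,1)$ of length $s$ has $\nu_k(I)\ge s/2$ once $2^{-k}\le s/2$. Hence, for small $s$,
$$\nu(I)\gtrsim s\log^{1-q}(1/s).\tag{16}$$
This rules out a minimum gap and every margin exponent above one.

**The order of $H_T$.** Consider $\int\min\{|c-\rho|^{-1},\sqrt T\}\,d\nu_k$. By harmonic summation, the atoms other than the two adjacent to $\rho$ contribute $O(\min(k,\log T))$. They contribute at least this order when $k$ and $T$ are large.

The two adjacent atoms contribute at most $2/\ell_k$, where $\ell_k=\operatorname{dist}(2^k\rho,\mathbb Z)$. By Borel–Cantelli, for almost every $\rho$ we have $\ell_k\ge k^{-2}$ eventually. Also $\int_0^1\min(1/\ell_k,k^2)\,d\rho=O(\log(k+1))$. So $\sum_kk^{-q}/\ell_k<\infty$ almost everywhere. It follows that
$$H_T\asymp\sum_kk^{-q}\min(k,\log T),$$
which gives the three rates. For $q>2$, Theorem 2(a) shows that LinUCB-g has bounded regret.

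**LinUCB-d.** As Wu et al. show, this algorithm is LinUCB with a bonus multiplier $\alpha_t\asymp\sqrt{\log t}$. Their confidence bound and the potential bound in (2) give it regret $o(T)$. At regular $\theta$, (9) then gives $V_t/t\to\Sigma$, and so $\bar\theta_t-\theta=V_t^{-1}(M_t-\theta)=O_{\mathbb P}(t^{-1/2})$.

With probability tending to one, the algorithm pulls arm 2 exactly when $c_t$ exceeds the threshold
$$\frac{\bar\theta_{t,1}+\alpha_tV_{t,11}^{-1/2}}{\bar\theta_{t,2}+\alpha_tV_{t,22}^{-1/2}}=\rho+\big(\chi+o_{\mathbb P}(1)\big)\frac{\alpha_t}{\sqrt t},\qquad\chi=\frac{\Sigma_{11}^{-1/2}-\rho\,\Sigma_{22}^{-1/2}}{\theta_2}.$$
The equation $\chi=0$ means $\Sigma_{22}=\rho^2\Sigma_{11}$. By monotonicity in $\rho$, it has at most one solution.

For every other $\rho$, with probability tending to one, the wrong arm is chosen throughout an interval whose length and distance from $\rho$ are both of order $\sqrt{(\log t)/t}$. By (16), $\mathbb Er_t\gtrsim(\log t)^{2-q}/t$ for large $t$. The sum diverges when $q\le3$. ∎
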